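\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Am}{\mathbb{A}}
\newcommand{\Hk}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\su}{\succcurlyeq}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\st}{\mathord{*}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}

\begin{center}
{\bf HOW MANY PARENTS DOES A UNIVERSE NEED?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

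\begin{abstract}
Absolute combinatorial game theory assumes that a universe is \emph{parental}: any two finite non-empty sets of its games may serve as the option sets of a new game. We show that, in the presence of sums, closure under the single operation $(x,y)\mapsto\{x\mid y\}$ goes a long way. In mis\`ere-play it already gives the absolute comparison theorem. In normal-play, and in dead-ending mis\`ere universes, it also gives every game value of the parental closure. In particular, normal-play still has only two universes, up to value.

We then establish three limits to this improvement. If one parent is confined to any fixed universe that misses a value, then normal-play has continuum many universes. Starting from the integers, the normal-play nimber $\st 2^k$ needs exactly $k+1$ rounds of forming binary trees and sums. And between the dead-ending and the full mis\`ere universe there is a chain in which each additional parent yields a new value.
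\end{abstract}

\section{Introduction}

Absolute combinatorial game theory, due to Larsson, Nowakowski and Santos \cite{LarAbs}, reduces the comparison of two games to conditions on their options and on ends. Beyond the usual closure properties it has one hypothesis, \emph{parentality}. Here we ask how much of this hypothesis is needed.

Recall that a \emph{universe} is a set of game forms that contains $0$ and is closed under options, sums and conjugates. One writes $G\su H$ modulo the universe if Left never suffers from exchanging $H$ for $G$ in a sum with one of its members. The universe is parental if it contains $\{A\mid B\}$ whenever $A$ and $B$ are finite non-empty subsets of it. This is a strong demand, since it creates positions with arbitrarily many unrelated choices. The proof of the comparison theorem in \cite{LarAbs} uses it in that strength: its distinguishing games gather one option for each option of the games being compared.

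The parental universes have been counted. In \cite{LarInf} it is proved that normal-play has two of them, up to value, namely the dicots $\D$ and the full space $\Omega$. The same paper finds infinitely many in mis\`ere-play, both between $\D$ and the dead-ending universe $\E$, and between $\E$ and $\Omega$. Siegel \cite{SiegelDead} finds uncountably many between $\D$ and $\E$, with distinct order relations. Davies and Yadav \cite{DY} study the universes that induce the order of full mis\`ere-play, and there are uncountably many of those as well. All these counts assume full parentality. Closest to our question is Renault's study of \emph{binary} dicots \cite{Renault}, in which a player never has more than one option. He shows that comparison modulo binary dicots agrees with comparison modulo $\D$ in infinitely many non-trivial cases. His class is not closed under addition.

Addition makes a large difference, because a player with no choice inside any component can still choose the component. Call a universe \emph{$k$-parental} if it contains $\{A\mid B\}$ whenever the non-empty subsets $A$ and $B$ have at most $k$ elements each. We prove that every $1$-parental mis\`ere universe has the same order relation as its parental closure, so the absolute comparison theorem applies to it (Theorem~\ref{thm:order}). In normal-play, and in dead-ending mis\`ere-play, it has the same values too (Theorems~\ref{thm:normal} and~\ref{thm:dead}). For example, every short normal-play value is obtained from $1$ and $-1$ by sums and the operation $\{x\mid y\}$. Modulo $\D$, every mis\`ere dicot is obtained from $0$ in the same way.

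Three lower bounds show where these improvements stop. First, both parents must be free. If one of them is drawn from a fixed universe that misses some value, then the two normal-play universes of \cite{LarInf} become continuum many, however many options are allowed (Theorem~\ref{thm:confined}). Second, the two operations must alternate without bound, and we find the exact number of rounds for each nimber (Theorem~\ref{thm:rounds}). Third, the dead-ending hypothesis cannot be dropped. Once the hook $\{\varnothing\mid 2\}$ of \cite{LarInf} is adjoined to $\E$, no bounded number of parents produces all values of the parental closure (Theorem~\ref{thm:hook}).

Section~\ref{sec:terms} fixes the terminology and lists the results that we quote. In Section~\ref{sec:sim} we simulate many parents by a sum of two binary trees, in a way that is independent of the winning convention. Section~\ref{sec:classic} treats the conventions in turn: normal-play in Section~\ref{sec:normal} and mis\`ere-play in Section~\ref{sec:misere}.

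\section{Some terminology}\label{sec:terms}

All game forms are short, and $\Omega$ is the set of all of them. A \emph{follower} of $G$ is a form reached from $G$ by a possibly empty sequence of moves, and $b(G)$ is the height of the game tree of $G$. We write $\cong$ for identity of forms. The conjugate of $G$ is written $-G$ in both conventions, although in mis\`ere-play it need not be an inverse. The sum of $n$ copies of $G$ is $nG$. As usual, $1=\{0\mid\varnothing\}$, $\st=\{0\mid0\}$ and $\up=\{0\mid\st\}$.

A \emph{Left-end} is any form without Left options. Right-ends are defined likewise, and an \emph{end} is a form of either kind. A form belongs to $\D$ if $0$ is the only end among its followers. It belongs to $\E$ if each end among its followers is \emph{dead}, meaning that all followers of that end are ends for the same player.

Fix a convention and a universe $\U$. For any forms $G$ and $H$, we write $G\su H$ modulo $\U$ if the outcomes satisfy $o(G+X)\ge o(H+X)$ for all $X\in\U$. If also $H\su G$, the forms are \emph{equal} modulo $\U$, and have the same \emph{value}. Following \cite{LarInf}, for universes $\U\subseteq\U'$ we write $\U\simeq\U'$ if each member of $\U'$ is equal, modulo $\U'$, to a member of $\U$. Otherwise $\U'$ is a \emph{proper extension} of $\U$.

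We use the standard normal-play theory \cite{SiegelBook}. In particular, in normal-play every end equals an integer, the canonical form of a dicot is a dicot, and every dicot is less than some multiple of $\up$.

In mis\`ere-play, $G$ is \emph{Left-strong} for $\U$ if Left wins $G+E$ playing first, for every Left-end $E\in\U$. Right-strong forms are defined symmetrically. We quote the comparison theorem of \cite{LarAbs} in Siegel's formulation \cite[Theorem 2.4]{SiegelDead}.

\begin{theorem}[Basic Order, \cite{LarAbs}]\label{thm:basic}
Let $\U$ be a parental mis\`ere universe and let $G,H\in\U$. Then $G\su H$ if and only if the following hold.
\begin{enumerate}
\item[(a)] For each $G^R$, some $H^R$ has $G^R\su H^R$, or some $G^{RL}$ has $G^{RL}\su H$.
\item[(b)] For each $H^L$, some $G^L$ has $G^L\su H^L$, or some $H^{LR}$ has $G\su H^{LR}$.
\item[(c)] If $H$ is a Left-end, then $G$ is Left-strong.
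\item[(d)] If $G$ is a Right-end, then $H$ is Right-strong.
\end{enumerate}
\end{theorem}

By (a), (b) and induction, $G\su H$ implies the normal-play inequality $G\ge H$. We need one more mis\`ere result.

\begin{theorem}[Invertible Ends, \cite{MR}]\label{thm:inv}
If $e$ is a dead end, then $e+(-e)$ equals $0$ modulo $\E$, and hence modulo every universe contained in $\E$.
\end{theorem}

\subsection{Universes with few parents}

\begin{definition}[$k$-parental]
Let $k\ge1$. A universe $\U$ is \emph{$k$-parental} if $\{A\mid B\}\in\U$ for all $A,B\subseteq\U$ with $1\le|A|,|B|\le k$. It is \emph{parental} if it is $k$-parental for all $k$. The \emph{closure} $\overline{\U}$ is the smallest parental universe that contains $\U$.
\end{definition}

\begin{lemma}\label{lem:closure}
Let $\U$ be a universe. A form belongs to $\overline\U$ if and only if all ends among its followers belong to $\U$. In particular, $\U$ and $\overline\U$ have the same ends.
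\end{lemma}

\begin{proof}
A form with this property lies in $\overline\U$, by induction. Conversely, the forms with this property include $\U$, and are closed under options, conjugates and the parental operation. They are closed under sums, since an end that is a follower of $G+H$ is the sum of two ends, one a follower of $G$ and the other of $H$.
\end{proof}

\begin{problem}\label{prob:main}
Let $\U$ be $k$-parental. Can $\overline\U$ have a different order relation, or new values?
\end{problem}

A \emph{tree over} a set $S$ of forms is a form obtained from members of $S$ by finitely many uses of $(x,y)\mapsto\{x\mid y\}$. The members of $S$ count as trees of height zero.

\section{Simulation of many parents}\label{sec:sim}

We will replace a form by another one that does equally well against a prescribed set of opposing components. These components have to be a little more general than game forms.

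\begin{definition}[Test]
A \emph{test} $T$ has sets of Left and Right options, which are again tests. The sets may be infinite, but there is no infinite sequence of moves. A test may carry a Left flag, a Right flag, both or neither.

For a form $X$, the sum $X+T$ has the usual moves. The player to move wins at once if $T$ carries that player's flag and that player has no option in $X$. Otherwise the player must move, and loses if unable to.
\end{definition}

The flags resemble Siegel's tombstones \cite{SiegelDead}. A form without flags gives normal-play. A \emph{mis\`ere test} is a form with Left flags exactly on its Left-end followers and Right flags exactly on its Right-end followers; it gives mis\`ere-play. Note that flags have no effect at $X+T$ if some summand of $X$ is not an end. This will be the case at every position whose moves we examine in this section.

\begin{definition}[Trump]
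Let $\T$ be a set of tests that is closed under options, and let $F$ be a finite set of forms. A form $\lambda$ is a \emph{Left trump for $F$ against $\T$} if Left wins $\lambda+f+T$ playing second, for every $T\in\T$ and every follower $f$ of a member of $F$. A universe $\U$ \emph{has Left trumps against $\T$} if it contains one for each finite $F\subseteq\U$. Right trumps are defined symmetrically.
\end{definition}

For the rest of this section, $\U$ is a $1$-parental universe that has Left trumps against $\T_L$ and Right trumps against $\T_R$. The two sets of tests may be unrelated. Claims that Left wins will always concern $T\in\T_L$, and claims that Right wins will concern $T\in\T_R$.

\begin{definition}[Simulation]
A form $G'$ \emph{simulates} $G$ if, for either starting player,
\begin{itemize}
\item Left wins $G'+T$ whenever $T\in\T_L$ and she wins $G+T$;
\item Right wins $G'+T$ whenever $T\in\T_R$ and he wins $G+T$.
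\end{itemize}
\end{definition}

Sums of simple games are known to encode complicated choices; see Morris \cite{Morris}. We need a sum that offers one prescribed choice and leaves nothing else behind.

\begin{definition}[Selector]
Let $A\subseteq\U$ be finite and non-empty. A pair $(Y,Z)$ of members of $\U$ is a \emph{Left selector} for $A$ if the following hold.
\begin{enumerate}
\item[(S1)] If $T\in\T_L$ and Left wins $a+T$ playing second for some $a\in A$, then she wins $Y+Z+T$ playing first.
\item[(S2)] If $T\in\T_R$ and Right wins $a+T$ playing first for all $a\in A$, then he wins $Y+Z+T$ playing second.
\item[(S3)] If $T\in\T_R$, then Right wins $Y+Z+T$ playing first.
\end{enumerate}
Right selectors are defined by exchanging the players and the two sets of tests.
\end{definition}

\begin{lemma}[Selectors Exist]\label{lem:selector}
Let $A\subseteq\U$ be finite and non-empty. Write each $a\in A$ as $a'+a''$ with $a',a''\in\U$, for example with $a'=0$. Then $A$ has a Left selector $(Y,Z)$ in which $Y$ and $Z$ are trees over these summands and trumps. The trumps may be chosen freely in $\U$. The same holds for Right selectors.
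\end{lemma}

\begin{proof}
If $A=\{a\}$, take $Y=a'$ and $Z=\{a''\mid\rho\}$, where $\rho$ is a Right trump for $\{a'\}$. Left's move in $Z$ leads to $a+T$. If Right gets to move while $Z$ is present, he wins by moving to $\rho$. This gives all three properties.

Otherwise, split $A$ into non-empty sets $A'$ and $A_0$. By induction they have selectors $(Y',Z')$ and $(y_0,z_0)$. For $i=1,2,3$ in turn, let
\begin{align*}
y_i&=\{\lambda_i\mid y_{i-1}\}, &&\text{where $\lambda_i$ is a Left trump for $\{z_{i-1},Z'\}$},\\
z_i&=\{z_{i-1}\mid\rho_i\}, &&\text{where $\rho_i$ is a Right trump for $\{y_i,Y'\}$}.
\end{align*}
Put
\[ Y=\{y_3\mid Y'\},\qquad Z=\{Z'\mid z_3\}. \]
Left will select $A'$ by starting in $Z$, and $A_0$ by starting in $Y$. The trumps punish all deviations, as follows.
\begin{enumerate}
\item[(L1)] If $i\ge1$ and $f$ is a follower of $z_{i-1}$ or $Z'$, Left wins $y_i+f+T$ playing first.
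\item[(L2)] If $i\ge2$ and $f$ is a follower of $Z'$, Left wins $y_i+f+T$ playing second.
\item[(R1)] If $i\ge1$ and $f$ is a follower of $y_i$ or $Y'$, Right wins $f+z_i+T$ playing first.
\item[(R2)] If $i\ge2$ and $f$ is a follower of $Y'$, Right wins $f+z_i+T$ playing second.
\end{enumerate}
In (L1) she moves to $\lambda_i$. In (L2) every Right move leaves $y_i$ or $y_{i-1}$, and (L1) applies. The proofs of (R1) and (R2) are the same.

\emph{Property} (S1). Suppose first that Left wins $a+T$ playing second, with $a\in A'$. She moves to $Y+Z'+T$. If Right answers in $Y$, she is to move in $Y'+Z'+T$, and wins by (S1) for $A'$. If he plays elsewhere, she moves from $Y$ to $y_3$ and wins by (L2).

Suppose next that $a\in A_0$. We claim that Left wins $y_i+z_i+T$ playing first, for $0\le i\le 3$. For $i=0$ this is (S1) for $A_0$. For $i\ge1$ she moves from $z_i$ to $z_{i-1}$. Then either Right moves from $y_i$ to $y_{i-1}$, and induction applies, or (L1) applies. Now, from $Y+Z+T$ she moves to $y_3+Z+T$. If Right answers in $Z$, she wins by the claim. Otherwise the first summand is $y_2$ or $y_3$ after his move. She then moves from $Z$ to $Z'$ and wins by (L2).

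\emph{Property} (S3). Right moves to $Y'+Z+T$. If Left answers in $Z$, he wins by (S3) for $A'$. If she plays elsewhere, he moves from $Z$ to $z_3$ and wins by (R2).

\emph{Property} (S2). If Left starts in $T$, then (S3) applies. If she moves to $Y+Z'+T$, Right answers with $Y'+Z'+T$ and wins by (S2) for $A'$. If she moves to $y_3+Z+T$, he answers with $y_3+z_3+T$. It remains to see that he wins $y_i+z_i+T$ playing second. For $i=0$ this is (S2) for $A_0$. For $i\ge1$ he answers the move from $z_i$ to $z_{i-1}$ with the move from $y_i$ to $y_{i-1}$, and after any other move (R1) applies.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $G$ is not an end, and that each option of $G$ is simulated by a member of $\U$. Choose one such member for each option, and let $A$ and $B$ be the sets chosen for the Left and Right options. Let $(Y,Z)$ be a Left selector for $A$, let $(\tilde Y,\tilde Z)$ be a Right selector for $B$, and let $\lambda,\rho\in\U$ be Left and Right trumps for $\{0\}$. Then $G$ is simulated by
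\[ G'=\bigl\{\,\{\lambda\mid Y+Z\}\bigm|\{\tilde Y+\tilde Z\mid\rho\}\,\bigr\}\in\U. \]
\end{lemma}

\begin{proof}
Write $G'=\{P\mid Q\}$. By symmetry it suffices to treat Left and $T\in\T_L$.

If Left wins some $G^L+T$ playing second, then she wins $P+T$ playing second. Indeed, if Right moves in $P$ then (S1) applies, and if he moves in $T$ she moves to $\lambda$. If Left wins every $G^R+T$ playing first, then she wins $Q+T$ playing first. She moves to $\tilde Y+\tilde Z+T$ and uses the mirror image of (S2).

Now use induction on $T$. Suppose that Left wins $G+T$ playing first. If she wins by a move in $G$, then she wins $G'+T$ by moving to $P$. If she wins by a move in $T$, the same move wins $G'+T$, by induction. Suppose that she wins $G+T$ playing second. Then she wins all $G^R+T$ and all $G+T^R$ playing first. Hence she wins $Q+T$ and all $G'+T^R$ playing first, as required.
\end{proof}

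\begin{theorem}[Simulation]\label{thm:sim}
Let $\U$ be a $1$-parental universe that has Left trumps against $\T_L$ and Right trumps against $\T_R$. Then every $G\in\overline\U$ is simulated by a member of $\U$.
\end{theorem}

\begin{proof}
An end of $\overline\U$ belongs to $\U$ and simulates itself. For the other forms use induction, with Lemmas~\ref{lem:selector} and~\ref{lem:step}.
\end{proof}

\section{The two winning conventions}\label{sec:classic}

By Theorem~\ref{thm:sim}, Problem~\ref{prob:main} becomes a matter of choosing tests and finding trumps.

\subsection{Normal-play}\label{sec:normal}

Throughout Section~\ref{sec:normal}, the symbols $=$ and $\ge$ have their usual normal-play meaning.

\begin{theorem}[Two Universes]\label{thm:normal}
Let $\U$ be a $1$-parental normal-play universe. Then $\U\simeq\overline\U$. Moreover, the values of $\U$ are either exactly those of $\D$ or exactly those of $\Omega$.
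\end{theorem}

\begin{proof}
Let $G\in\overline\U$, and let $\T_L=\T_R$ be the set of followers of $-G$, without flags. Suppose that $\U$ has an end of non-zero value. This value is an integer, so $\U$ contains forms of arbitrarily large positive and negative integer values, and these are trumps. Otherwise every member of $\overline\U$ equals a dicot, by Lemma~\ref{lem:closure}. Then large multiples of $\up$ and $-\up$ are trumps, and they belong to $\U$.

In both cases some $G'\in\U$ simulates $G$. Each player wins $G-G$ playing second, so the same is true of $G'-G$. Hence $G'=G$.

The last assertion is now the dichotomy of \cite{LarInf} for $\overline\U$, whose proof we recall. In the second case, $\overline\U$ contains $\D$ and has no other values. In the first case it has a positive integer value $k$, hence the value $\{0\mid 2k\}=1$, and hence all integers. A canonical form that is not an integer is not an end, so all values follow by induction.
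\end{proof}

\begin{corollary}
Every short normal-play value is obtained from $1$ and $-1$ by the operations $x+y$ and $\{x\mid y\}$. Every dicot value is obtained from $0$ by these operations.
\end{corollary}

\begin{proof}
In each case the forms so obtained, together with $0$, make a $1$-parental universe. In the first case $0$ may be replaced throughout by $1+(-1)$.
\end{proof}

For the lower bounds we identify each value with its canonical form. A group $\Gamma$ of values is \emph{hereditary} if it contains the options of its members.

Recall that the canonical form of $\{A\mid B\}$, where $A$ and $B$ consist of canonical forms, is found by deleting and bypassing options. So its Left options are followers of members of $A$, and its Right options are followers of members of $B$. By induction, the values of any universe make a hereditary group. In particular, if $\Gamma$ is hereditary and contains the options of $X$, then $\Gamma+\Z X$ is hereditary. We call this step \emph{adjoining} $X$.

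The next lemma says that a new element of order two is visible in the game that was adjoined. Its proof matches moves in a zero sum of canonical forms, which is a classical device; compare \cite[Lemma 3.6]{DY} and the references there.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\Gamma$ be a hereditary group that contains all options of the canonical forms $X$ and $J$. Suppose that $J=-J$ and $J\in(\Gamma+\Z X)\setminus\Gamma$. Then every difference of two Left options of $J$ is a difference of two Left options of $X$.
\end{lemma}

\begin{proof}
Put $X_0=J$. Since $J=-J$, there is a relation
\[ X_0+X_1+\dots+X_m=0 \]
in which each of $X_1,\dots,X_m$ is either $X$ or a member of $\Gamma$. Choose one with $\sum b(X_i)$ least. Consider the finite set of all \emph{incentives} $X_i^L-X_i$ and $X_i-X_i^R$, for $0\le i\le m$.

Let $\delta$ be maximal in this set, say $\delta=X_i^L-X_i$. After this move in the zero sum, Right has a winning reply. It is not in the same component, for then $X_i^{LR}\le X_i$ and $X_i^L$ would be reversible. So it is a move to some $X_j^R$ with $j\ne i$, and $X_j-X_j^R\ge\delta$. By maximality equality holds, that is,
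\[ X_i+X_j=X_i^L+X_j^R. \]
If $i,j\ge1$, this gives a smaller relation. So $i=0$ or $j=0$. The same argument applies with the players exchanged. Thus every maximal incentive is an incentive of $J$.

Since $J=-J$, the Left and Right incentives of $J$ are the same. Distinct ones are incomparable, because $J$ has no dominated options. Each of them lies below a maximal incentive, so each of them is itself maximal.

Now regard $J^L-J$ as a Right incentive of $X_0$. The argument above gives $j\ge1$ with $X_j^L-X_j=J^L-J$. The right-hand side is not in $\Gamma$, so $X_j\notin\Gamma$, and $X_j=X$. Hence $J^L+(X-J)$ is a Left option of $X$ for every $J^L$.
\end{proof}

\subsubsection{Universes with one parent confined}

Let $\C$ be a universe. Call a universe $\U\supseteq\C$ \emph{parental over $\C$} if it contains $\{A\mid B\}$ and $\{B\mid A\}$ for all finite non-empty $A\subseteq\C$ and $B\subseteq\U$. There is no bound on the number of options. Nevertheless, Theorem~\ref{thm:normal} fails as badly as it can.

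\begin{theorem}[Continuum Many Universes]\label{thm:confined}
Let $\Am$ be $\D$ or $\Omega$, and let $\C\subseteq\Am$ be a universe that misses some normal-play value of $\Am$. Then there are $2^{\aleph_0}$ universes $\U\subseteq\Am$ that are parental over $\C$ and have pairwise distinct sets of normal-play values.
\end{theorem}

\begin{proof}
Let $\Gamma_\C$ be the group of values of $\C$, and let $g\notin\Gamma_\C$ be a value of $\Am$. Put $\varepsilon=\up$ if $\Am=\D$, and $\varepsilon=1$ otherwise. Every value of $\Am$ is less than some multiple of $\varepsilon$.

First, fix a value $d$ of $\Am$, and let $K$ be the canonical form of the sum $\Sigma=\varepsilon+\dots+\varepsilon+d$, with $M$ copies of $\varepsilon$. We claim that every $K^R$ is positive if $M$ is large. Left has a winning move in $K^R-\Sigma$. It is not in $K^R$, since $K^R$ is not reversible. Hence $K^R\ge\Sigma^R$ for some $\Sigma^R$. But $\Sigma^R$ is $(M-1)\varepsilon+\varepsilon^R+d$ or $M\varepsilon+d^R$, and these are positive for large $M$.

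A game equal to its own negative is not positive. So, for large $M$, the Left option $K$ of such a game is never reversible, and neither is the Right option $-K$.

In particular $s_n=\{n\varepsilon\mid-n\varepsilon\}$ is canonical for large $n$. Also, both $s_n$ and $g+s_n$ are first player wins for large $n$. At least one of them lies outside $\Gamma_\C$; call it $d_n$. The $s_n$ are distinct, so a given value equals $d_n$ or $-d_n$ for at most four $n$. Choose an infinite set $I$ of large integers such that $d_m\notin\{d_n,-d_n\}$ for distinct $m,n\in I$.

For $n\in I$, let $\Delta_n$ be the group generated by the followers of $\varepsilon$, $g$ and $s_n$. It is hereditary. Being finitely generated and abelian, it has only finitely many elements of order two. Consider
\[ J_n=\{M\varepsilon,\ M\varepsilon+d_n\mid -M\varepsilon,\ -M\varepsilon-d_n\}. \]
For large $M$ this form is canonical: no option is reversible, and none is dominated because $d_n$ is confused with $0$. As $M$ varies we get infinitely many elements of order two. Fix a large $M$ with $J_n\notin\Delta_n$. Note that the options of $J_n$ lie in $\Delta_n$.

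For $S\subseteq I$, let $\Gamma_S$ be the smallest hereditary group that contains $\Gamma_\C$, all $\Delta_m$ with $m\in I$ and all $J_m$ with $m\in S$, and that contains $\{A\mid B\}$ for all finite non-empty $A\subseteq\Gamma_\C$ and $B\subseteq\Gamma_S$. We claim that $J_n\notin\Gamma_S$ for $n\in I\setminus S$.

There are countably many games, so $\Gamma_S$ is the union of a sequence of hereditary groups that starts at $\Delta_n$ and adjoins one canonical form $X$ at a time. Each $X$ can be taken to be of one of these kinds:
\begin{enumerate}
\item a member of $\Gamma_\C$, or the canonical form of some $\{A\mid B\}$ with $A\subseteq\Gamma_\C$;
\item some $s_m$ with $m\in I$;
\item some $J_m$ with $m\in S$.
\end{enumerate}
Suppose that $J_n$ appears, and apply Lemma~\ref{lem:rigid} at the first step where it does. Then $X$ has two Left options with difference $d_n$. In the first case all Left options of $X$ lie in $\Gamma_\C$, whereas $d_n$ does not. In the second case $X$ has just one Left option. In the third case the non-zero differences are $d_m$ and $-d_m$, with $m\neq n$. This proves the claim.

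Let $\U_S$ consist of the forms in $\Am$ whose followers all have values in $\Gamma_S$. It is a universe, and it is parental over $\C$. For $n\in I$, it has the value $J_n$ if and only if $n\in S$.
\end{proof}

\subsubsection{The number of rounds}

The construction in Section~\ref{sec:sim} puts sums inside trees, and trees inside sums. We show that this alternation cannot be bounded.

\begin{definition}[Rounds]
Let $\B_0$ be the set of finite sums of copies of $1$ and $-1$, including $0$. Let $\B_{k+1}$ be the set of finite sums of trees over $\B_k$.
\end{definition}

Each $\B_k$ is a universe, and their union is the smallest $1$-parental universe containing $1$. A single round allows any number of trees, of any height.

\begin{theorem}[Rounds]\label{thm:rounds}
In normal-play, every game born by day $k$ equals a member of $\B_k$. The nimber $\st j$ equals a member of $\B_k$ if and only if $j<2^k$.
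\end{theorem}

\begin{proof}
\emph{Upper bounds.} Suppose that each option of $G$ equals a sum of two trees over $\B_k$. We claim that $G$ equals a tree over $\B_{k+1}$. If $G$ is an end, it equals an integer. Otherwise replace the options by those sums. Apply Lemmas~\ref{lem:selector} and~\ref{lem:step}, with the followers of $-G$ as tests and with integers as trumps. The forms $Y,Z,\tilde Y,\tilde Z$ are trees over $\B_k$, so $G'$ is a tree over $\B_{k+1}$. As in Theorem~\ref{thm:normal}, $G'=G$.

The games born by day $1$ are trees over $\B_0$. By the claim and induction, those born by day $k+1$ equal trees over $\B_k$. This proves the first assertion.

Next, suppose that $\st2^k$ equals a tree over $\B_k$, and that each $\st i$ with $i<2^k$ equals a member of $\B_k$. This holds for $k=0$. Every $\st j$ with $j<2^{k+1}$ equals $0+\st i$ or $\st2^k+\st i$ for such an $i$, and so it equals a sum of two trees over $\B_k$. Together with the claim, this gives the same two statements for $k+1$.

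\emph{Lower bound.} Let $\Gamma_k$ be the group of values of $\B_k$. The canonical form of a tree over $\B_k$ has the following property, and likewise on the Right side:
\begin{quote}
either all its Left options lie in $\Gamma_k$, or it has just one Left option, which is the value of a tree of smaller height.
\end{quote}
This is clear at height zero. For a tree $\{x\mid y\}$, put $x$ and $y$ in canonical form and simplify. The set of Left options starts as $\{x\}$. Once it is contained in $\Gamma_k$, it stays so. If it consists of the value of one lower tree, and that option is bypassed, then by induction the bypass goes through the value of another lower tree. The new set is the set of Left options of that value, which has the required form by induction.

Since $\Gamma_k$ is hereditary, it suffices to prove that $\st2^k\notin\Gamma_k$. This holds for $k=0$. Assume it for $k$, and suppose that $J=\st2^{k+1}$ lies in $\Gamma_{k+1}$. It does not lie in $\Gamma_k$. By the property above, we can reach $\Gamma_{k+1}$ from $\Gamma_k$ by adjoining values of trees one at a time, each after its options. Let $J$ first appear in the step from $\Gamma$ to $\Gamma+\Z X$.

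We have $\st2^k\in\Gamma$. Otherwise heredity would give $\st2^k+J\notin\Gamma$ as well, and then $\st2^k$ and $J$ would be distinct elements of order two in the cyclic group $(\Gamma+\Z X)/\Gamma$. By heredity and nim-addition, all options of $J$ therefore lie in $\Gamma$. By Lemma~\ref{lem:rigid}, $X$ has two Left options with difference $\st2^k$. Both lie in $\Gamma_k$, by the property above. This contradicts the assumption.
\end{proof}

\begin{observation}
A form in which no player ever has two options equals a tree over $\B_0$, since its ends equal integers. Hence $\st2$ is not equal to any sum of such forms.
\end{observation}

\subsection{Mis\`ere-play}\label{sec:misere}

Large integers are of no use as mis\`ere trumps. Against finitely many forms, however, binary dicots will do; compare the distinguishing games in \cite{Renault}. Let $V_{-1}=0$, and for $n\ge0$ let
\[ P_n=\{V_{n-1}\mid0\},\qquad Q_n=\{P_n\mid V_{n-1}\},\qquad V_n=\{P_n\mid Q_n\}. \]
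These forms belong to every $1$-parental universe.

\begin{lemma}\label{lem:V}
If $T$ is any form with $b(T)\le n$, then Left wins the mis\`ere game $V_n+T$, whoever starts.
\end{lemma}

\begin{proof}
Use induction on $n$; the statement for $n=-1$ is vacuous. We show by induction on $T$ that Left wins both $Q_n+T$ and $V_n+T$ playing first.

If $T$ is a Left-end, she moves to $P_n+T$. If Right moves to $T$, she has no move and wins. If he moves to $P_n+T^R$, she wins with $V_{n-1}+T^R$.

Otherwise she moves to any $T^L$. From $Q_n+T^L$, Right must move to $V_{n-1}+T^L$ or to some $Q_n+T^{LR}$. From $V_n+T^L$, he must move to $Q_n+T^L$ or to some $V_n+T^{LR}$. She wins all of these by induction.

Finally, if Right starts in $V_n+T$, he moves to $Q_n+T$ or to some $V_n+T^R$, and Left wins.
\end{proof}

\begin{theorem}[Same Order]\label{thm:order}
Let $\U$ be a $1$-parental mis\`ere universe, and let $G$ and $H$ be any forms. Then $G\su H$ modulo $\U$ if and only if $G\su H$ modulo $\overline\U$. Consequently, Theorem~\ref{thm:basic} holds for every $1$-parental mis\`ere universe.
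\end{theorem}

\begin{proof}
One direction follows from $\U\subseteq\overline\U$. Suppose that $G\not\su H$ modulo $\overline\U$. For some $X\in\overline\U$ and some starting player, Left wins $X+H$ and Right wins $X+G$. Let $\T_L$ be the followers of $H$ and $\T_R$ the followers of $G$, as mis\`ere tests. By Lemma~\ref{lem:V}, the forms $V_n$ and $-V_n$ with large $n$ are trumps. So some $X'\in\U$ simulates $X$. With the same starting player, Left wins $X'+H$ and Right wins $X'+G$. Hence $G\not\su H$ modulo $\U$.

The last assertion follows because $\U$ and $\overline\U$ have the same ends, and therefore the same strong forms.
\end{proof}

So the order never depends on the number of parents. For values, the answer differs between the two regions studied in \cite{LarInf}.

\subsubsection{Universes inside $\E$}

Let $\U\subseteq\E$ be $1$-parental. Then $\overline\U\subseteq\E$, and all inequalities below are modulo $\overline\U$. As $-G$ need not be an inverse of $G$, we need another test for equality. We get it by reading Theorem~\ref{thm:basic} as a game, an idea from \cite{LarPlay}.

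\begin{definition}[Comparison Test]
For $H\in\overline\U$, the test $[H]$ has Left options $[H^R]$ and Right options $[H^L]$. If $H$ is a Left-end, then every Left-end of $\U$, as a mis\`ere test, is also a Right option. The test $[H]$ has no Left flag, and it has a Right flag if and only if $H$ is not Right-strong.
\end{definition}

\begin{lemma}\label{lem:compare}
Let $X,H\in\overline\U$. Left wins $X+[H]$ playing second if and only if $X\su H$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:basic} to $X$ and $H$. Right wins at once exactly when (d) fails. By induction, Left has winning replies to all moves to $X^R+[H]$ exactly when (a) holds, and to all moves to $X+[H^L]$ exactly when (b) holds. She wins after all remaining Right moves exactly when (c) holds.
\end{proof}

These tests may involve infinitely many ends, so Lemma~\ref{lem:V} no longer supplies trumps. Call a form $K$ \emph{safe} if Left wins $K+E$ playing second, for every Left-end $E\in\U$.

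\begin{lemma}\label{lem:bounds}
There is a safe $p\in\U$ with $p\su0$. For every end $e\in\U$ there is $u(e)\in\U$ with $u(e)\su0$ and $u(e)\su e$.
\end{lemma}

\begin{proof}
We first find $W\in\U$ such that $W$ and $W+\st$ are safe. If $0$ is the only Left-end of $\U$, take $W=V_1$. Otherwise $-1\in\U$, since it is a follower of every non-zero dead Left-end. Take $W=(-1)+(-1)$. In $W+E$ and in $W+\st+E$, Right has a move on each of his first two turns, while Left has at most one move in all. So she runs out first.

If $K$ is safe, then $\{K\mid N\}$ is Left-strong for any $N$. Hence Theorem~\ref{thm:basic} gives, for $K,N\in\U$:
\begin{equation}\label{eq:safe}
\text{if $K$ is safe and some $N^L\su0$, then $\{K\mid N\}\su0$.}
\end{equation}
Let $x=\{W\mid\st\}$ and $p=\{W\mid x+\st\}$. By \eqref{eq:safe}, $x\su0$, and then $p\su0$. The form $p$ is safe: Left answers $x+\st+E$ with $W+\st+E$, and she answers $p+E^R$ with $W+E^R$. By \eqref{eq:safe} again, $q=\{p\mid\st\}\su0$.

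Put $u(0)=0$. If $e$ is a non-zero Left-end, choose an option $e^R$, which is again a Left-end, and put
\[ u(e)=\{p\mid u(e^R)+q\}. \]
Its Right option has the Left option $u(e^R)+p\su0$, so $u(e)\su0$ by \eqref{eq:safe}. Moreover, $u(e^R)+q\su e^R$ and $u(e)$ is Left-strong, so $u(e)\su e$ by Theorem~\ref{thm:basic}.

If $e$ is a non-zero Right-end, put $u(e)=u(-e)+e$. Then $u(e)\su e$, and $u(e)\su(-e)+e\su0$ by Theorem~\ref{thm:inv}.
\end{proof}

\begin{theorem}[Same Values]\label{thm:dead}
If $\U\subseteq\E$ is a $1$-parental mis\`ere universe, then $\U\simeq\overline\U$.
\end{theorem}

\begin{proof}
Let $G\in\overline\U$. Let $\T_L$ consist of the tests $[H]$, for the followers $H$ of $G$, together with the Left-ends of $\U$ as mis\`ere tests. This set is closed under options, because the ends are dead. We construct a Left trump for a finite $F\subseteq\U$, which we may assume to be closed under options. Let
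\[ M=p+\sum_H u(H)+\sum_f u(-f), \]
where $H$ runs over the ends among the followers of $G$, and $f$ over the ends in $F$. Every summand is $\su0$. So, for each such $H$ and $f$,
\[ M+f\ \su\ p+u(H)+u(-f)+f\ \su\ p+H. \]
Thus $M+f\su H$. Taking $H=0$ gives $M+f\su p$, so $M+f$ is safe.

For $f\in F$ and $T\in\T_L$, define the \emph{size} $s$ of the pair $(f,T)$ as the sum of two terms. The first is $b(f)$ if $f$ is not an end, and $0$ otherwise. The second is $b(H)$ if $T=[H]$ and $H$ is not an end, and $0$ otherwise. No move increases the size, since the ends are dead. If $s>0$, Left has a move in $f$ or in $T$ that decreases it. If $s=0$, she wins $M+f+T$ playing second, by Lemma~\ref{lem:compare} and the previous paragraph.

Let $M_0=\{M\mid\{M\mid M\}\}$ and $M_{n+1}=\{M_n\mid M_n\}$. None of these forms is an end, so flags have no effect while one of them is present.

Suppose that $s=0$. Then Left wins $M_0+f+T$ whoever starts, because on her first turn she can move to $M$. By induction she wins $M_{n+1}+f+T$ whoever starts: she moves to $M_n$, unless Right has already done so.

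We claim that, in general, Left wins $M_n+f+T$ playing second whenever $n\ge s$. Let $s>0$. After Right's move the first summand is $M_m$ with $m\ge s-1$. If the size is now zero, she wins. Otherwise she decreases it to at most $s-1$, and wins by induction on $s$. The sizes are bounded, so $M_n\in\U$ is a Left trump for large $n$.

Define $\T_R$ by the same construction with the players exchanged. Since $\U$ is closed under conjugation, it has Right trumps against $\T_R$. By Theorem~\ref{thm:sim}, some $G'\in\U$ simulates $G$. Left wins $G+[G]$ playing second, so she wins $G'+[G]$ playing second, and $G'\su G$. Symmetrically, $G\su G'$.
\end{proof}

\begin{corollary}
Modulo $\D$, every mis\`ere dicot equals a form obtained from $0$ by the operations $x+y$ and $\{x\mid y\}$.
\end{corollary}

\begin{proof}
These forms make a $1$-parental universe whose closure is $\D$.
\end{proof}

\subsubsection{Universes between $\E$ and $\Omega$}

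Let $h=\{\varnothing\mid2\}$, where $2$ is the form $1+1$. Let $\Hk$ be the smallest parental universe containing $\E$ and $h$. This is the first proper extension of $\E$ constructed in \cite{LarInf}. All mis\`ere inequalities below are modulo $\Hk$.

The sums of a dead-ending form and copies of $h$ and $-h$ make a universe with closure $\Hk$. By Lemma~\ref{lem:closure}, the Left-ends of $\Hk$ are therefore the forms $E+ih$, where $E$ is a dead Left-end and $i\ge0$. In normal-play $h=0$, and $E$ is negative unless $E\cong0$.

Only Left-ends are Left-strong for $\Hk$, and only Right-ends are Right-strong \cite{LarInf,DY}. We recall the reason. Suppose that $G$ has a Left option, and that Left starts in $G+nh$ with $n\ge b(G)$. Right opens a hook on each of his first $n$ turns, so Left always has a move. Afterwards she has at least $n+1$ moves in the opened hooks, and he has fewer than $n$ moves in all. So he wins.

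\begin{lemma}\label{lem:hooks}
If $ih\su jh$, with $i,j\ge0$, then $i=j$.
\end{lemma}

\begin{proof}
We use Theorem~\ref{thm:basic} and induction on $i$. If $i=0$, then $jh$ is a Right-end by (d), so $j=0$.

Let $i\ge1$, and consider the Right option $2+(i-1)h$. Its only Left option is not a Left-end, so by (c) that option is not $\su jh$. Hence (a) gives $j\ge1$ and
\[ a+(i-1)h\ \su\ a+(j-1)h \]
for $a=2$. Whenever this inequality holds for an integer $a\ge1$, apply (b) to the Left option $(a-1)+(j-1)h$. Any Right option of that form has normal-play value $a+1$, which excludes the second alternative of (b). So the inequality holds for $a-1$. We arrive at $(i-1)h\su(j-1)h$, and induction applies.
\end{proof}

For $n\ge1$, let
\[ G_n=\{0,h,2h,\dots,nh\mid0\}. \]

\begin{lemma}\label{lem:options}
If $H\in\Hk$ equals $G_n$, then each of the forms $0,h,\dots,nh$ is a Left option of $H$.
\end{lemma}

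\begin{proof}
The normal-play value of $G_n$, and hence of $H$, is $\st$. Apply (b) to $H\su G_n$ and the Left option $ih$. A Right option of $ih$ has normal-play value $2$, so $H$ is not $\su$ it. Hence some $H^L\su ih$. By (c), $H^L$ is a Left-end $E+jh$. Its normal-play value is at least $0$, so $E\cong0$. By Lemma~\ref{lem:hooks}, $j=i$.
\end{proof}

\begin{theorem}[Every Parent Counts]\label{thm:hook}
Let $\Hk_k$ be the smallest $k$-parental mis\`ere universe containing $\E$ and $h$. For every $k\ge1$, $\Hk_{k+1}$ is a proper extension of $\Hk_k$, and so is $\overline{\Hk_k}=\Hk$. Moreover, there are $2^{\aleph_0}$ $1$-parental universes between $\Hk_1$ and $\Hk$ with pairwise distinct sets of values. All these universes have the same ends and the same order relation.
\end{theorem}

\begin{proof}
For a set $S$ of positive integers, let $\Hk_{k,S}$ be the smallest $k$-parental universe containing $\E$, $h$, and the forms $G_m$ with $m\in S$. Its closure is $\Hk$. By Lemma~\ref{lem:closure} and Theorem~\ref{thm:order}, it has the ends and the order of $\Hk$.

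We claim that, for $n\ge k$, some member of $\Hk_{k,S}$ equals $G_n$ only if $n\in S$. Take as generators the dead-ending forms, $h$, $-h$, and the forms $G_m$ and $-G_m$ with $m\in S$. The forms obtained from these by sums and the $k$-parental operation are closed under options and conjugates, so they make up $\Hk_{k,S}$. Hence each member is a generator, or has at most $k$ Left options, or is a sum of two non-zero forms.

Suppose that a member $H$ equals $G_n$. By Lemma~\ref{lem:options} it has at least $k+1$ Left options, among them $0$ and $h$. A sum of two non-zero forms never has the option $0$. So $H$ is a generator. It is not dead-ending, and it has more than one Left option, so $H\cong G_m$ with $m\in S$. Lemma~\ref{lem:options}, applied in both directions, gives $m=n$. This proves the claim.

Taking $S=\varnothing$, we see that $G_k\in\Hk_{k+1}$ equals no member of $\Hk_k$. Taking $k=1$, we see that the set of values of $\Hk_{1,S}$ determines $S$.
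\end{proof}

\end{document}
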